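# A Short Proof of Robust Performance Bounds for Time-Varying Multi-Agent Systems with Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe and Werner (2023) showed that linear matrix inequalities of the size of one agent certify mean-square stability and an $H_2$ bound for a network of identical linear agents. The topology may switch arbitrarily among connected undirected graphs with known Laplacian eigenvalue bounds. Packets are lost with a common probability, independently over time and between pairs of agents. This paper gives a shorter, self-contained proof with the same conditions and the same bound. The Laplacian is written as an average of three numbers with positive semidefinite matrices as weights. Adding the agent-sized inequalities with these weights and completing one square yields the inequalities for the network, so neither a modal decomposition nor a convexity lemma is needed.

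## 1. Introduction

A performance test for a large network is most useful if its size does not grow with the number of agents. For identical linear agents, the decomposable systems of Massioni and Verhaegen (2009) provide a framework for such tests, and Eichler et al. (2014) treated time-varying topologies within it. Hespe et al. (2022) brought Bernoulli packet loss into the framework. Hespe and Werner (2023) then proved that the resulting linear matrix inequalities (LMIs) remain valid when a multi-agent system (MAS) is subject to both packet loss and arbitrary switching.

Their proof imports two lemmas from Hespe et al. (2022), one on the moments of the random Laplacian and one on convexity in the eigenvalue. It expands the network LMI into eight Kronecker terms and regroups them. It then extends the agent-sized LMIs to an interval of eigenvalues, stacks one copy per eigenvalue, and transforms the stack with the eigenvectors of each graph. For fixed graphs, the stability proofs of Diwadkar and Vaidya (2014) and Li and Chen (2017) likewise diagonalize the Laplacian and then pass to its extreme eigenvalues.

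On the other hand, a symmetric matrix with spectrum in an interval is an average of the two endpoints, provided that the weights may be positive semidefinite matrices. This is the simplest case of a known property of simplices in matrix convexity (Fritz et al., 2017, Theorem 4.7). For such averages, the square of the mean is still at most the mean of the squares, which is an instance of the Schwarz inequality of Kadison (1952) and Choi (1974). Each fact takes one displayed line to verify below.

The contribution of this paper is to use these two facts in place of the expansion, the convexity lemma, the stacking and the change of basis. The LMIs are only ever evaluated at the three points where they are assumed. To our knowledge, the theorem has not been proved in this way before. The other two ingredients are standard. We split the random links into mean and fluctuation, as Patterson et al. (2010) and Li and Chen (2017) do, and we use the storage function of Hespe and Werner (2023). None of the cited results is assumed in the proofs.

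Section 2 describes the model. Section 3 states a general performance test, Theorem 1, and the scalable test, Theorem 2. Their proofs are in Appendices A and B. Section 4 contains two examples, and Section 5 concludes.

## 2. Problem Setup

### 2.1 Notation & Definitions

We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, and $\Pi:=I_N-\frac1N\mathbf 1\mathbf 1^T$. The symbols $\prec$ and $\preceq$ denote the definite and semidefinite orders. The Kronecker product of positive semidefinite matrices is positive semidefinite, so $W\succeq0$ and $R\preceq S$ imply $W\otimes R\preceq W\otimes S$. For a random signal, $\|z\|^2:=\sum_{k\ge0}\mathbb E\|z_k\|^2$.

A graph on $N\ge2$ agents is given by a set $\mathcal E$ of ordered pairs $(i,l)$ with $i\ne l$, meaning that agent $i$ listens to agent $l$. It is undirected if $\mathcal E$ is closed under reversal. Its Laplacian is $L:=\sum_{(i,l)\in\mathcal E}e_i(e_i-e_l)^T$. For an undirected graph, adding to this sum its copy with $i$ and $l$ exchanged gives

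$$
2L=\sum_{(i,l)\in\mathcal E}(e_i-e_l)(e_i-e_l)^T. \tag{1}
$$

### 2.2 Packet Loss on Switching Graphs

The admissible graphs have edge sets $\mathcal E_j$ and Laplacians $L_j$, where $j$ ranges over a finite set $\mathcal K$. An arbitrary deterministic sequence $\nu$ selects the graph $\nu_k\in\mathcal K$ at time $k$.

**Assumption 1.** Every admissible graph is undirected, and all eigenvalues of its Laplacian except the smallest lie in $[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda\le\bar\lambda$.

Since $L_j\mathbf 1=0$, the eigenvalue bounds say that

$$
\underline\lambda\,\Pi\preceq L_j\preceq\bar\lambda\,\Pi. \tag{2}
$$

Let $\alpha_k^{il}\in\{0,1\}$ indicate whether a packet sent from $l$ to $i$ at time $k$ arrives. The Laplacian of the working links is

$$
\tilde L_k:=\sum_{(i,l)\in\mathcal E_{\nu_k}}\alpha_k^{il}\,e_i(e_i-e_l)^T. \tag{3}
$$

**Assumption 2.** Each $\alpha_k^{il}$ equals $1$ with probability $p\in[0,1]$. The arrays $\alpha_0,\alpha_1,\ldots$ are mutually independent. Within one array, $\alpha_k^{il}$ and $\alpha_k^{rs}$ are independent whenever $\{i,l\}\ne\{r,s\}$.

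The two directions of a link may thus be correlated in any way. Hespe and Werner (2023) phrase independence in time for pairs of variables, but their proof uses it in the mutual form stated here. Section 4.2 shows that their assumption has to be read in this way.

**Lemma 1.** Let Assumptions 1 and 2 hold. Fix $\nu$ and $k$, and put $L:=L_{\nu_k}$. Then $\Delta:=\tilde L_k-pL$ satisfies

$$
\mathbb E[\Delta]=0,\qquad \mathbb E[\Delta^T\Delta]=2p(1-p)L. \tag{4}
$$

Moreover, with $(\mu_0,\mu_1,\mu_2):=(0,\underline\lambda,\bar\lambda)$, there are $W_0,W_1,W_2\succeq0$ such that

$$
W_0=I_N-\Pi,\qquad \sum_r W_r=I_N,\qquad \sum_r\mu_rW_r=L. \tag{5}
$$

*Proof.* The matrix $\Delta$ is the sum of the centred terms $(\alpha_k^{il}-p)\,e_i(e_i-e_l)^T$. In $\Delta^T\Delta$, a product of terms with different receivers $i\ne i'$ vanishes because $e_i^Te_{i'}=0$. A product of terms with the same receiver and different senders has mean zero by independence. Only the squares remain, and (1) gives (4).

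For (5), take

$$
W_1:=\frac{\bar\lambda\Pi-L}{\bar\lambda-\underline\lambda},\qquad W_2:=\frac{L-\underline\lambda\Pi}{\bar\lambda-\underline\lambda},
$$

which are positive semidefinite by (2). If $\underline\lambda=\bar\lambda$, then $L=\underline\lambda\Pi$, and we take $W_1:=\Pi$ and $W_2:=0$. ∎

Formula (4) is known. It is the centred form of Lemma 1 in Hespe and Werner (2023); see also Li and Chen (2017, Eq. (13)).

### 2.3 Decomposable Jump Linear Systems

The MAS has state $\xi_k\in\mathbb R^{Nn_\xi}$, input $w_k\in\mathbb R^{Nn_w}$ and output $z_k\in\mathbb R^{Nn_z}$, related by

$$
P:\qquad \xi_{k+1}=A_k\xi_k+B_kw_k,\qquad z_k=C_k\xi_k+D_kw_k. \tag{6}
$$

For each letter $M\in\{A,B,C,D\}$, the matrix $M_k$ is built from three constant agent-sized matrices as

$$
M_k=I_N\otimes M^d+\tilde L_k\otimes M^c+L_{\nu_k}\otimes M^p. \tag{7}
$$

## 3. Robust Performance Analysis

### 3.1 Conditions for $H_2$-Analysis

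This subsection does not use the structure (7).

**Definition 1.** The system (6) is *mean-square stable* if, with $w=0$, we have $\mathbb E\|\xi_k\|^2\to0$ for every $\xi_0$, every $\nu$ and every distribution of the mode at time $0$.

**Definition 2.** Let $z^{\nu,s}$ be the output under $\nu$ for $\xi_0=0$, $w_0=e_s$ and $w_k=0$ for $k\ge1$. The *$H_2$-norm* is given by

$$
\|P\|_{H_2}^2:=\sup_\nu\sum_{s=1}^{Nn_w}\|z^{\nu,s}\|^2.
$$

**Theorem 1.** For each $\nu$, let the tuples $(A_k,B_k,C_k,D_k)$, $k\ge0$, be mutually independent and take finitely many values. Suppose that $X\succ0$, $\varepsilon>0$ and $c$ satisfy

$$
\mathbb E[A_k^TXA_k+C_k^TC_k]\preceq X-\varepsilon I, \tag{8a}
$$

$$
\operatorname{tr}\mathbb E[B_0^TXB_0+D_0^TD_0]\le c \tag{8b}
$$

for all $\nu$ and $k$. Then (6) is mean-square stable and $\|P\|_{H_2}^2\le c$.

*Proof.* See Appendix A.

This contains Theorem 1 of Hespe and Werner (2023). There, the two expectations depend only on the current $j\in\mathcal K$ and are assumed to be $\prec X$ and $\prec Z$, with $\operatorname{tr}Z<\gamma^2$. As $\mathcal K$ is finite, a common margin $\varepsilon$ exists, and $c=\operatorname{tr}Z$ gives $\|P\|_{H_2}<\gamma$.

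### 3.2 Application to Multi-Agent Systems

For any triple $(M^d,M^c,M^p)$ of equally sized matrices, abbreviate

$$
\bar M_\lambda:=M^d+\lambda(pM^c+M^p),\qquad \bar p_\lambda:=2p(1-p)\lambda.
$$

Both expressions are affine in $\lambda$. Averaging them over $\mu_0,\mu_1,\mu_2$ with the weights (5) therefore replaces $\lambda$ by $L$, which is the idea behind the proof of the main theorem.

**Theorem 2** (Hespe and Werner, 2023, Theorem 2). Consider the MAS (6), (7) under Assumptions 1 and 2. Let $Q\succ0$, and let $Z_1,Z_2$ be symmetric with $\operatorname{tr}Z_1<\gamma^2$ and $\operatorname{tr}Z_2<\beta^2$. Suppose that, for $\lambda\in\{\underline\lambda,\bar\lambda\}$,

$$
\bar A_\lambda^TQ\bar A_\lambda+\bar C_\lambda^T\bar C_\lambda+\bar p_\lambda(A^{cT}QA^c+C^{cT}C^c)\prec Q, \tag{9a}
$$

$$
\bar B_\lambda^TQ\bar B_\lambda+\bar D_\lambda^T\bar D_\lambda+\bar p_\lambda(B^{cT}QB^c+D^{cT}D^c)\prec Z_1, \tag{9b}
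$$

$$
A^{dT}QA^d+C^{dT}C^d\prec Q, \tag{9c}
$$

$$
B^{dT}QB^d+D^{dT}D^d\prec Z_2. \tag{9d}
$$

Then the MAS is mean-square stable and $\|P\|_{H_2}^2<\beta^2+(N-1)\gamma^2$.

*Proof.* See Appendix B.

The next two remarks change only the weights in that proof. They are not needed for the theorem.

**Remark 1.** The disagreement version in Remark 3 of Hespe and Werner (2023) follows as well. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Since $L_j\mathbf 1=\tilde L_k\mathbf 1=0$, the signals multiplied by $U^T\otimes I$ obey a system with matrices $M_k':=(U^T\otimes I)M_k(U\otimes I)$. Because $UU^T\preceq I_N$, the bound (B.1) holds for $M_k'$ with the weights $U^TW_rU$. These sum to $I_{N-1}$, and $U^TW_0U=0$. Hence (9a) and (9b) alone make the projected system mean-square stable, with squared norm below $(N-1)\gamma^2$.

**Remark 2.** The weights need not commute, so the argument also applies where no common eigenbasis exists. For instance, keep the other assumptions but give each link its own probability $p_{il}=p_{li}=(1-\theta_{il})p_1+\theta_{il}p_2$, with $\theta_{il}=\theta_{li}\in[0,1]$ and $p_{il}(1-p_{il})\le v$. Split $L=L'+L''$ into the Laplacians with edge weights $1-\theta_{il}$ and $\theta_{il}$. Then $\mathbb E\tilde L_k=p_1L'+p_2L''$, and the proof of (4) gives $\mathbb E[\Delta^T\Delta]\preceq2vL$ for $\Delta:=\tilde L_k-\mathbb E\tilde L_k$.

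Now use the weights $I_N-L/\bar\lambda$, $L'/\bar\lambda$ and $L''/\bar\lambda$. Mean-square stability follows if one $Q\succ0$ satisfies (9c), and also (9a) at $\lambda=\bar\lambda$ for $p\in\{p_1,p_2\}$ with $\bar p_\lambda$ replaced by $2v\bar\lambda$.

## 4. Demonstration

### 4.1 First-Order Consensus with Packet Loss

Take $A^d=B^d=C^p=1$ and $A^c=-\kappa$ with $\kappa>0$, and let all other coefficients vanish. Condition (9b) reads $Q<Z_1$, and (9a) reads

$$
Q\,d(\lambda)>\lambda,\qquad d(\lambda):=\kappa p\,\big(2-2\kappa(1-p)-\kappa p\lambda\big).
$$

As $d$ is nonincreasing, only $\lambda=\bar\lambda$ matters. Under Assumptions 1 and 2, and if $d(\bar\lambda)>0$, Remark 1 bounds the squared norm of the disagreement dynamics by $(N-1)\bar\lambda/d(\bar\lambda)$. This agrees with the numerical finding of Hespe and Werner (2023) that $\underline\lambda$ has no influence in this example.

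### 4.2 The Role of Independence in Time

Theorem 2 would be false if the losses were only pairwise independent in time. Take two agents joined by one link, so that $\underline\lambda=\bar\lambda=2$. Let $p=1/2$ and $A^c=0.6$, and let all other coefficients vanish. Then (9a) reads $0.72\,Q<Q$, so (9) is feasible.

Let $b_0,b_1,\ldots$ be independent fair bits, and let $d_m(n)$ be the $m$th binary digit of $n$. Set

$$
\alpha_k^{12}=\alpha_k^{21}:=\Big(1+\sum_m d_m(k+1)\,b_m\Big)\bmod 2.
$$

Any two distinct nonzero linear forms over $\mathbb F_2$ are linearly independent, so these variables are fair and pairwise independent over $k$. With probability $2^{-m}$ the first $m$ bits vanish, and then no packet is lost before time $k=2^m-1$. For $\xi_0=(1,-1)^T$, this gives $\mathbb E\|\xi_k\|^2\ge 2\cdot1.44^k/(k+1)$ at those times, which is unbounded.

## 5. Conclusions

Under Assumptions 1 and 2, the scalable test of Hespe and Werner (2023) follows from a variance computation, one completed square and one telescoping sum. The topology enters only through three positive semidefinite weights. Since $W_0$ and $W_1+W_2$ are the same for every admissible graph, switching does not change the bound.

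## Appendix A. Proof of Theorem 1

Fix $\nu$, $\xi_0$ and $w_0$, and let $w_k=0$ for $k\ge1$. The state $\xi_k$ depends only on earlier matrices, so it is independent of $(A_k,C_k)$. For $k\ge1$, conditioning on $\xi_k$ and applying (8a) gives

$$
\mathbb E\|z_k\|^2+\varepsilon\,\mathbb E\|\xi_k\|^2\le\mathbb E[\xi_k^TX\xi_k]-\mathbb E[\xi_{k+1}^TX\xi_{k+1}].
$$

Sum over $k\ge1$, use $X\succ0$, and add $\mathbb E\|z_0\|^2$ to obtain

$$
\|z\|^2+\varepsilon\sum_{k\ge1}\mathbb E\|\xi_k\|^2\le\mathbb E\big[\xi_1^TX\xi_1+\|z_0\|^2\big].
$$

The right side is finite for any distribution of the mode at time $0$, so $\mathbb E\|\xi_k\|^2\to0$. For $\xi_0=0$ and $w_0=e_s$, the right side is the $s$th diagonal entry of the matrix in (8b). Summing over $s$ gives $\sum_s\|z^{\nu,s}\|^2\le c$ for every $\nu$. ∎

## Appendix B. Proof of Theorem 2

One estimate yields both conditions in (8).

**Lemma 2.** In the setting of Lemma 1, every matrix of the form (7) satisfies

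$$
\mathbb E[M_k^TM_k]\preceq\sum_r W_r\otimes\big(\bar M_{\mu_r}^T\bar M_{\mu_r}+\bar p_{\mu_r}M^{cT}M^c\big). \tag{B.1}
$$

*Proof.* By (5) and (7), we have $M_k=\hat M+\Delta\otimes M^c$ with $\hat M:=\sum_rW_r\otimes\bar M_{\mu_r}$. By (4) and (5),

$$
\mathbb E[M_k^TM_k]=\hat M^T\hat M+\sum_rW_r\otimes\bar p_{\mu_r}M^{cT}M^c.
$$

The term $\hat M^T\hat M$ is bounded by completing the square:

$$
0\preceq\sum_r(I_N\otimes\bar M_{\mu_r}-\hat M)^T(W_r\otimes I)(I_N\otimes\bar M_{\mu_r}-\hat M)=\sum_rW_r\otimes\bar M_{\mu_r}^T\bar M_{\mu_r}-\hat M^T\hat M.
$$

Here each of the two mixed terms sums to $-\hat M^T\hat M$ by the definition of $\hat M$, and the last term sums to $\hat M^T\hat M$ because $\sum_rW_r=I_N$. ∎

*Proof of Theorem 2.* Put $X:=I_N\otimes Q$ and apply Lemma 2 to

$$
M^\bullet:=\begin{bmatrix}Q^{1/2}A^\bullet\\ C^\bullet\end{bmatrix},\qquad\bullet\in\{d,c,p\}.
$$

Then $M_k^TM_k=A_k^TXA_k+C_k^TC_k$. The three brackets in (B.1) are the left sides of (9c) and of (9a) at $\underline\lambda$ and $\bar\lambda$. All three are $\preceq Q-\varepsilon I$ for some $\varepsilon>0$ that depends on neither $\nu$ nor $k$. Hence

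$$
\mathbb E[A_k^TXA_k+C_k^TC_k]\preceq\sum_rW_r\otimes(Q-\varepsilon I)=X-\varepsilon I.
$$

With $(B,D)$ in place of $(A,C)$, the brackets are the left sides of (9d) and (9b), so

$$
\mathbb E[B_0^TXB_0+D_0^TD_0]\preceq(I_N-\Pi)\otimes Z_2+\Pi\otimes Z_1.
$$

The right side has trace $c:=\operatorname{tr}Z_2+(N-1)\operatorname{tr}Z_1<\beta^2+(N-1)\gamma^2$. Theorem 1 now gives both claims. ∎
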